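# Deterministic Near-Linear Approximation Schemes for Euclidean Matching, $k$-TSP and $k$-MST by Scanning Quadtree Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A method for removing the random shift from quadtree-based approximation schemes without giving up near-linear running time is presented and proved correct. The usual derandomization tries every shift and costs a factor of at least $n^d$ for $n$ points in $\mathbb R^d$. The known way around this requires a light spanner, which is unavailable when the optimum is much shorter than a spanning tree of the input. Here, the dynamic program is treated like a pooling network that is scanned densely over a signal, so that all diagonal shifts share $O(n)$ tables per level. For every fixed $d\ge2$, this yields deterministic $(1+\varepsilon)$-approximations in time $2^{O(1/\varepsilon^{d-1})}\,n\,(\log n)^{O(1)}$ for non-bipartite minimum-weight perfect matching, its partial version, $k$-TSP and $k$-MST.

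## I. Introduction

Many approximation schemes for geometric network problems follow a pattern due to Arora [1]. The input is dissected by a quadtree, and tables of partial solutions are combined from the leaves to the root. Since a fixed quadtree may cut every good solution in unfavorable places, the quadtree is first shifted at random. The resulting algorithm is fast, but it can fail without noticing. The standard remedy is to enumerate the shifts, which multiplies the running time by at least $n^d$.

Rao and Smith [2] avoided this factor for the traveling salesman and Steiner tree problems. They compute a spanner whose length is comparable to the optimum and select a shift that is good for this known graph. For a perfect matching, a shortest tour through $k$ of the points ($k$-TSP), or a shortest tree on $k$ of the points ($k$-MST), every spanner of the input can be arbitrarily longer than the optimum. For these problems, all treated in [1], the existence of a deterministic near-linear approximation scheme has remained open.

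For perfect matching, the deterministic scheme of Vaidya [3] takes $n^{3/2}(\log n)^{O(1)}$ time, as does the exact planar algorithm of Varadarajan [4]. The near-linear schemes of Arora [1] and of Varadarajan and Agarwal [5] are Monte Carlo algorithms. Deterministic near-linear time gives ratio $2+\varepsilon$, by running the primal-dual implementation of Cole *et al.* [6] on a spanner. The bipartite problem was derandomized by Agarwal *et al.* [7], and transportation by Fox and Lu [8], but these results do not cover non-bipartite matching.

For $k$-TSP and $k$-MST, Arora's randomized schemes take $nk(\log n)^{O(1/\varepsilon^{d-1})}$ time, and the deterministic planar schemes of Mitchell [9] take $n^{O(1/\varepsilon)}$ time. Van Wijland and Zhou [10] reduced the randomized bound for $k$-TSP to $2^{O(1/\varepsilon^{d-1})}n(\log n)^{O(1)}$. Their deterministic version still pays the factor $n^d$, and they note that the technique of [2] does not seem to apply.

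Enumerating shifts is wasteful in a way that is familiar from signal processing. Thom and Gritschneder [11] analyzed the evaluation of a convolutional network with strided pooling at every position of a signal, using the fragmentation data structure of Giusti *et al.* [12]. An intermediate value depends only on the window it summarizes, and a layer depends on the position only modulo its stride product. All positions can therefore share one pass in which no layer has more samples than the input. A quadtree dynamic program is also a cascade of pooling layers with stride two. However, its signal is a grid of volume at least $n^d$ that holds only $n$ points, and its tables normally refer to portals that move with the shift.

This paper carries the idea of [11] over to that setting. It contributes

1. a representation of all diagonally shifted quadtrees with $O(n)$ nodes per level,
2. a structure theorem that needs only a diagonal shift and describes partial solutions independently of the shift, and
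3. deterministic approximation schemes with running time $2^{O(1/\varepsilon^{d-1})}n(\log n)^{O(1)}$ for perfect and partial matching, $k$-TSP and $k$-MST (Theorem 4).

As far as the author is aware, these are the first deterministic near-linear schemes for these problems, even in the plane.

Several ingredients come from earlier work. Diagonal shifts were used by Chan [13], and bottom-up patching is from [1]. Letting the precision depend on the crowding of crossings follows Kisfaludi-Bak *et al.* [14]. Indexing tables by rounded lengths is taken from [10]. Connectivity is handled by the rank-based method of Bodlaender *et al.* [15], as in [10], [14].

Section II fixes the problems and the notation. Section III constructs the shared representation, and Sect. IV proves the structure theorem. The algorithm is given in Sect. V and its running time is bounded in Sect. VI. Section VII concludes.

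## II. Prerequisites

This section defines the three problems, reduces them to integer coordinates and introduces the shifted dissections.

### A. Problems and Notation

The dimension $d\ge2$ is fixed, and constants in $O(\cdot)$ depend only on $d$. The model of computation is the real RAM. The all-ones vector is written $\mathbf 1$, and $|pq|$ is the Euclidean length of an edge $pq$.

The input is a set $P\subset\mathbb R^d$ of $n$ points, an integer $k\le n$ and an accuracy $\varepsilon\in(0,1]$. A *solution* is a graph on at least $k$ points of $P$ which, depending on the problem, is a *matching* (all degrees equal one), a *cycle* or a *tree*. The least total length of a solution is $\mathrm{OPT}$.

For matchings $k$ is even, and $k=n$ gives perfect matchings. It is assumed that $k\ge3$, since $k=2$ is the closest pair problem. Surplus vertices can be removed without increasing the length by dropping matching edges, shortcutting or deleting leaves.

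### B. Rounding

**Lemma 1.** In deterministic time $O(n\log(n/\varepsilon))$, the points can be mapped to distinct points of $\{0,\dots,2^h-1\}^d$ with $h=O(\log(n/\varepsilon))$, so that every $(1+\varepsilon)$-approximation for the image is a $(1+4\varepsilon)$-approximation for $P$.

*Proof.* A graph on $P$ with $O(n)$ edges that preserves all distances up to a factor of two can be computed deterministically in time $O(n\log n)$ [16]. Insert its edges by increasing length until the components can accommodate a solution. For cycles and trees, this means that some component has at least $k$ points. For matchings, it means that $\sum_K2\lfloor|K|/2\rfloor\ge k$, summed over the components $K$.

Let $\lambda$ be the last length inserted. A solution within the components has at most $n$ edges, each of length at most $n\lambda$. Conversely, the ends of each edge of an optimal solution are connected by spanner edges of length at most $2\,\mathrm{OPT}$. Hence $\lambda/2\le\mathrm{OPT}\le n^2\lambda$.

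Sort the values of each coordinate and shrink every gap larger than $\Gamma:=6n^2\lambda$ to $\Gamma$. No distance grows, and a distance that changes remains at least $\Gamma$. Thus the solutions shorter than $\Gamma$, and their lengths, are unaffected. After a translation, the points lie in $[0,n\Gamma]^d$.

Put $\gamma:=\varepsilon\lambda/(4\sqrt d\,n)$ and map the $i$-th point $p$ to $n\lfloor p/\gamma\rfloor+(i-1)\mathbf 1$, computing the floors by binary search. The images are distinct and have coordinates $O(n^5/\varepsilon)$. After scaling by $\gamma/n$, each coordinate has moved by less than $\gamma$. The length of any solution therefore changes by at most $2\sqrt d\,n\gamma\le\varepsilon\,\mathrm{OPT}$. The claim follows since $((1+\varepsilon)^2+\varepsilon)\,\mathrm{OPT}\le(1+4\varepsilon)\,\mathrm{OPT}<\Gamma$. ∎

From here on, $P\subseteq\{0,\dots,2^h-1\}^d$.

### C. Division of the Grid into Cells

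**Definition 1.** For a *phase* $t\in\mathbb Z$ and a *level* $j\ge0$, let
$$z_j^t(p):=\big\lfloor(p+t\mathbf 1)/2^j\big\rfloor\quad\text{for }p\in\mathbb Z^d.$$
The fibers of $z_j^t$ are the *cells* of level $j$. A cell of negative level means a cell of level $0$, that is, a single lattice point. An edge is *cut* on level $j$ if its ends lie in different cells of that level, and it then *leaves* both cells. Two edges are *$j$-parallel* if their ends lie in the same unordered pair of cells of level $j$.

A cell of level $j\ge1$ is the union of $2^d$ cells of level $j-1$, its *children*. The cells of levels up to $j$ depend only on $t\bmod2^j$. If $0\le t<2^h$, then one cell of level $h+1$ contains all of $P$.

## III. Scanning All Diagonal Phases

In the terminology of [11], each residue $t\bmod2^j$ defines one fragment of level $j$. This section shows that all fragments together contain only $O(n)$ different point sets, and that these split into children in only $O(n)$ ways.

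The lower corners of the cells of level $j$, over all phases, form the set
$$X_j:=\{x\in\mathbb Z^d: x_1\equiv\dots\equiv x_d \pmod{2^j}\}.$$
The *content* at $x\in X_j$ is $S_j(x):=P\cap(x+[0,2^j)^d)$. Passing from $x$ to $x+\mathbf 1$ slides a window along a diagonal.

**Definition 2.** A *run* of level $j$ is a maximal sequence $x,x+\mathbf 1,x+2\cdot\mathbf 1,\dots$ in $X_j$ with the same non-empty content. Let $\rho_j(x)$ be the run containing $x$, or $\bot$ if $S_j(x)$ is empty. For $j\ge1$ and $S_j(x)\ne\emptyset$, the *rule* at $x$ is the tuple
$$\Big(\rho_j(x);\ \big(\rho_{j-1}(x+2^{j-1}b)\big)_{b\in\{0,1\}^d}\Big).$$
Its first entry is its *head*, and its other entries different from $\bot$ are its *arguments*.

The contents of the arguments partition the content of the head.

**Theorem 1.** Every level has at most $2dn$ runs and at most $2^{d+1}dn$ distinct rules. They can be listed in time $O(n\log n)$ per level.

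*Proof.* Call $x\in X_j$ a *breakpoint* if $S_j(x)\ne S_j(x-\mathbf 1)$. If $p\in S_j(x)\setminus S_j(x-\mathbf 1)$, then $p_\nu=x_\nu+2^j-1$ for some coordinate $\nu$. The pair $(p,\nu)$ fixes the common residue of the coordinates of $x$, and $p\in S_j(x)$ then fixes $x$. Likewise, if $p\in S_j(x-\mathbf 1)\setminus S_j(x)$, then $p_\nu=x_\nu-1$ for some $\nu$, and again $(p,\nu)$ fixes $x$. Hence there are at most $2dn$ breakpoints. Every run starts at one.

Given a rule, take the first $x$ on its diagonal at which it occurs. Suppose none of the corners $x+2^{j-1}b$ is a breakpoint of level $j-1$. Then all children, and therefore their parent, have the same contents at $x-\mathbf 1$ as at $x$. The same rule thus occurs at $x-\mathbf 1$, a contradiction. So $x=y-2^{j-1}b$ for a breakpoint $y$ of level $j-1$ and some $b\in\{0,1\}^d$, which gives the bound on the rules.

For the computation, list the distinct entry and exit events found above. Sort them by their diagonal $x-x_1\mathbf 1$ and then by $x_1$. Prefix sums show which contents are empty, and a binary search evaluates $\rho_j$. Now evaluate the rule at each of the $O(n)$ candidates $y-2^{j-1}b$ that lie in $X_j$ and have non-empty content. ∎

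The restriction to diagonal shifts is essential for this bound:

**Example 1.** Let $n=dm$, and let $P$ consist of the first $m$ positive lattice points on each coordinate axis. A lattice cube of side $2^j>m$ with largest point $y\in\{1,\dots,m\}^d$ contains exactly $y_\nu$ points of $P$ on axis $\nu$. Independent shifts in the $d$ coordinates therefore produce at least $(n/d)^d$ contents on one level.

The algorithm will keep one table per run. This requires that some diagonal phase admits a good solution, and that a table entry has the same meaning in every phase.

## IV. Light Solutions for a Diagonal Phase

This section establishes both requirements. An optimal solution is thinned out by local swaps, whose cost is bounded by a martingale that needs no independence between the coordinates of the shift. The remaining crossings are then described in a grid that does not move.

### A. Swaps

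**Lemma 2.** Let $p_1q_1,p_2q_2,p_3q_3$ be distinct edges of a solution, where no $p_\mu$ equals any $q_\nu$. Then there are two of them, $pq$ and $p'q'$ with $|pq|\le|p'q'|$, for which one of the following *swaps* gives a solution on the same vertices:

(a) both edges are replaced by $pp'$ and $qq'$, or

(b) $p'q'$ is replaced by one of $pp'$ and $qq'$.

*Proof.* In a matching, (a) applies to any two of the edges.

In an oriented cycle, two of the edges are traversed in the same direction. Their four ends are distinct, and (a) merely reverses a part of the cycle.

In a tree, take any two of the edges and delete the longer one, $p'q'$. If $pq$ lies in the component of $q'$, add $pp'$. Otherwise, add $qq'$. ∎

Fix an optimal solution $G^*$. The following packing argument is of the kind used for 2-optimal tours in [17].

**Lemma 3.** A cube of side $s$ contains an end of only $O(1)$ edges of $G^*$ of length at least $s$. In particular, all degrees in $G^*$ are $O(1)$.

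*Proof.* Direct each such edge away from an end in the cube. Divide the edges into $O(1)$ classes so that, within a class, the tails are at most $s/4$ apart and the unit direction vectors are at most $1/4$ apart. No head in a class is a tail in that class. Two edges $pq$ and $p'q'$ of one class, with lengths $\ell\le\ell'$, satisfy
$$|pp'|\le s/4<\ell,\qquad|qq'|\le s/4+\ell/4+(\ell'-\ell)<\ell'.$$
If a class had three edges, Lemma 2 would shorten $G^*$. The degree bound is the case $s=1$. ∎

**Lemma 4.** Let $C$ be a cell of level $j\ge0$ in any phase, and let $b\ge0$. The edges of $G^*$ leaving $C$ form $O(2^{b(d-1)})$ classes of $(j-b)$-parallel edges.

*Proof.* It suffices to treat $b\le j$. An edge shorter than $2^{j-b}$ joins neighboring cells of level $j-b$, of which the inner one lies in the outermost layer of $C$. There are $O(2^{b(d-1)})$ such pairs of cells.

An edge with length in $[2^i,2^{i+1})$, where $j-b\le i<j$, has its inner end in one of the two outermost layers of level-$i$ cells of $C$. By Lemma 3, there are $O(2^{(j-i)(d-1)})$ such edges. The same lemma allows $O(1)$ edges of length at least $2^j$. Since $d\ge2$, the sum is $O(2^{b(d-1)})$. ∎

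### B. Thinning

Let $a:=\lceil\log_2(2/\varepsilon)\rceil$, and fix a phase $t\in\{0,\dots,2^h-1\}$.

**Definition 3.** *Thinning* starts from $G^*$, whose edges are called *original*, and performs steps $j=0,\dots,h$. Step $j$ repeats the following as long as possible. It takes three remaining original edges that are cut on level $j$ and are mutually $(j-a)$-parallel. It then applies Lemma 2, with the $p_\mu$ in one of their two cells and the $q_\mu$ in the other. All choices follow a fixed order on the edges, and added edges never count as original.

The final solution is $G_t$. The set of original edges that remain after step $j$ and are cut on level $j$ is $A_j$. For $j>h$, let $A_j:=\emptyset$.

Each swap removes an original edge, so every step terminates. Step $0$ does nothing, hence $A_0$ contains all edges of $G^*$. Moreover, $A_j\subseteq A_{j-1}$, and $A_j$ depends only on $t\bmod2^j$.

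The next quantity measures how far an edge is from being eligible for a swap.

**Definition 4.** The *slack* $u_j(e)$ of $e\in A_j$ is the least $u\in\{1,\dots,a\}$ for which $e$ is $(j-a+u)$-parallel to two other edges of $A_j$. If there is no such $u$, then $u_j(e):=a+\lceil\log_2(h+1)\rceil$. The *tolerance* of $e$ is $\sigma_j(e):=2^{\,j-a-u_j(e)}$.

For $0\le u\le a$, a class of $(j-a+u)$-parallel edges of $A_j$ contains at most two edges of slack greater than $u$. For $u=0$, this holds because step $j$ has terminated. By Lemma 4, every cell $C$ of level $j$ therefore satisfies
$$\#\{e\in A_j\text{ leaving }C:\ u_j(e)>u\}=O\big(2^{(a-u)(d-1)}\big)\qquad(0\le u\le a).\tag{1}$$

**Lemma 5.** Let $t$ be uniform in $\{0,\dots,2^h-1\}$, and let $n_j$ be the number of swaps in step $j$. Then

(a) $\mathbb E\sum_j2^jn_j\le\sqrt d\;\mathrm{OPT}$, and

(b) $\mathbb E\sum_j\sum_{e\in A_j}\sigma_j(e)\le7\cdot2^{-a}\sqrt d\;\mathrm{OPT}$.

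*Proof.* For an edge $e=pq$ of $G^*$, define
$$D_j(e):=2^j\,\|z_j^t(p)-z_j^t(q)\|_1,\qquad\Phi_j:=\sum\nolimits_{e\in A_j}D_j(e).$$
Then $\Phi_0\le\sqrt d\;\mathrm{OPT}$, and $D_j(e)\ge2^j$ whenever $e$ is cut on level $j$.

Let $j<h$ and condition on $\tau:=t\bmod2^j$. The next bit $\beta$ of $t$ is uniform. Up to a vector independent of $p$, the index $z_{j+1}^t(p)$ equals $\lfloor(z_j^\tau(p)+\beta\mathbf 1)/2\rfloor$. For integers $y\ge y'$, the difference $\lfloor(y+\beta)/2\rfloor-\lfloor(y'+\beta)/2\rfloor$ is non-negative and has mean $(y-y')/2$. Summing over the coordinates shows that $D_{j+1}(e)$ has conditional mean $D_j(e)$. Since $D_i(e)=0$ for $i>h$, it follows that
$$\mathbb E\big[D_i(e)\mid t\bmod2^j\big]\le D_j(e)\qquad\text{for all }i\ge j.\tag{2}$$

(a) Each swap in step $j\ge1$ removes an edge of $A_{j-1}$ that is cut on level $j$. Therefore
$$\mathbb E\big[\Phi_j+2^jn_j\big]\le\mathbb E\sum\nolimits_{e\in A_{j-1}}D_j(e)\overset{(2)}{\le}\mathbb E\,\Phi_{j-1}.$$
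Summing over $j$ proves (a). It also follows that $\mathbb E\,\Phi_j\le\Phi_0$ for all $j$.

(b) Fix $u\in\{1,\dots,a\}$, and let $N_{j,u}$ be the number of edges of $A_j$ with slack $u$. Condition on $t\bmod2^j$ and split $A_j$ into classes of $(j-a+u)$-parallel edges.

Since $j-a+u\le j$, the edges of a class $K$ have a common value $D_i(K)$ for each $i\ge j$. At most two of them belong to $A_{j+u}$, because of step $j+u$ or because $j+u>h$. So $K$ contributes $|K|\,D_j(K)$ to $\Phi_j$. By (2), it contributes at most $\min\{|K|,2\}\,D_j(K)$ to the conditional mean of $\Phi_{j+u}$. The difference is non-negative, and it is at least $2^j|K|/3$ if $|K|\ge3$. Every edge of slack $u$ lies in such a class. Hence
$$\mathbb E\sum_j2^jN_{j,u}\le3\sum_{j\ge0}\big(\mathbb E\,\Phi_j-\mathbb E\,\Phi_{j+u}\big)\le3u\,\Phi_0.$$

An edge of slack greater than $a$ has tolerance at most $2^{j-a}/(h+1)$, and $\mathbb E\sum_j2^j|A_j|\le\sum_{j\le h}\mathbb E\,\Phi_j\le(h+1)\Phi_0$. The expected sum of all tolerances is thus at most
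$$2^{-a}\,\Phi_0\Big(1+\sum\nolimits_{u\ge1}3u\,2^{-u}\Big)=7\cdot2^{-a}\,\Phi_0.\qquad∎$$

### C. Phase-Independent Interfaces

A *box* is a cube $2^i(y+[0,1)^d)$ with $i\in\mathbb Z$ and $y\in\mathbb Z^d$. Unlike cells, boxes do not depend on the phase. Let $w(B,B')$ denote the supremum of the distances between points of the boxes $B$ and $B'$. With a sufficiently large integer constant $c=c(d)$, put
$$r:=c\,2^{a(d-1)},\qquad R:=r+c\lceil\log_2(h+1)\rceil.$$

**Definition 5.** A list of boxes, possibly with repetitions, is *$j$-admissible* if

(i) it has at most $r$ entries,

(ii) their sides are $2^{j-a-v_\mu}$ with integers $v_\mu\ge0$ and $\sum_\mu v_\mu\le R$, and

(iii) at most $r$ boxes with side in $[2^{j-a},2^j]$ contain an entry.

A vertex of a solution is *exposed* on level $j$ if one of its edges is cut on that level. The structure theorem can now be stated:

**Theorem 2.** There are a phase $t\in\{0,\dots,2^h-1\}$, a solution $G$, and a box $B_j(p)\ni p$ for each level $j\ge0$ and each vertex $p$ exposed on level $j$, such that the following holds:

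(a) $B_{j-1}(p)\subseteq B_j(p)$ whenever both are defined.

(b) For every cell of level $j$, the boxes $B_j(p)$ of its exposed vertices form a $j$-admissible list.

(c) If $\ell(pq)$ is the highest level on which $pq$ is cut, then
$$\sum\nolimits_{pq\in G}w\big(B_{\ell(pq)}(p),B_{\ell(pq)}(q)\big)\le(1+O(\varepsilon))\,\mathrm{OPT}.$$

*Proof.* Take $G:=G_t$. Statements (a) and (b) are shown for every $t$, and (c) on average.

A vertex exposed on level $j$ is an end of an edge of $A_j$. This is clear if the exposing edge is original. Otherwise, that edge was added in some step $i$ and lies within a cell of level $i-a$, so $j<i$. Its ends are ends of edges of $A_{i-1}\subseteq A_j$.

Let $B_j(p)$ be the box that contains $p$ and has side
$$s_j(p):=\max\{\sigma_i(e):\ 0\le i\le j,\ e\in A_i,\ p\in e\}.$$
This side is non-decreasing in $j$, which proves (a). Also, $s_j(p)\le2^{j-a}$.

(b) Let $C$ be a cell of level $j$. Assign to each exposed vertex of $C$ an incident edge of $A_j$. These edges leave $C$ and are therefore distinct. Condition (i) follows from (1) with $u=0$.

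If $e$ is assigned to $p$, then $s_j(p)\ge\sigma_j(e)$, so the exponent $v$ of $p$ is at most $u_j(e)$. Consequently,
$$\sum_\mu v_\mu\le\sum_{u\ge0}\#\{e\in A_j\text{ leaving }C:u_j(e)>u\}\overset{(1)}{=}O\big(2^{a(d-1)}+\log(h+1)\big).$$
Here, the terms with $u<a$ are bounded by a geometric series, and each of the at most $\lceil\log_2(h+1)\rceil$ other non-zero terms is $O(1)$. This proves (ii).

For $0\le b\le a$, Lemma 4 places the exposed vertices of $C$ in $O(2^{b(d-1)})$ cells of level $j-b$. Each of these meets at most $2^d$ boxes of side $2^{j-b}$. Summing over $b$ proves (iii).

(c) The term of an edge $pq$ is at most $|pq|+\sqrt d\,(s_\ell(p)+s_\ell(q))$, where $\ell=\ell(pq)$. For an edge added in step $i$, this is at most $3\sqrt d\,2^{i-a}$, and step $i$ adds at most $2n_i$ edges.

The remaining original edges have total length at most $\mathrm{OPT}$. For their ends, bound $s_\ell(p)$ by the sum of all tolerances, on all levels, of the edges of $G^*$ at $p$. Each tolerance is then counted $O(1)$ times by Lemma 3. The sum in (c) is therefore at most
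$$\mathrm{OPT}+O\Big(2^{-a}\sum\nolimits_j2^jn_j+\sum\nolimits_j\sum\nolimits_{e\in A_j}\sigma_j(e)\Big).$$
By Lemma 5, its mean over $t$ is at most $(1+O(\varepsilon))\,\mathrm{OPT}$, and some phase attains this bound. ∎

## V. Evaluation of the Tables on All Runs

The phase in Theorem 2 depends on the unknown optimum. This section gives a dynamic program on the runs that succeeds without identifying that phase.

### A. Pieces

Depending on the problem, call a loopless multigraph *good* if it is 1-regular (matchings), 2-regular and connected (cycles), or connected (trees). A good multigraph on at least $k\ge3$ points of $P$ contains a solution.

**Definition 6.** A *piece* consists of a possibly empty loopless multigraph on points of $P$, a list of distinct *open* vertices, a box containing each open vertex, and a number called its *charge*. The other vertices are *closed*. There are three operations:

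- *Union* joins vertex-disjoint pieces, concatenates their lists and adds their charges.
- *Link* adds an edge between the vertices at two different list positions. It raises the charge by $w(B,B')$, where $B$ and $B'$ are their boxes.
- *Pooling to level $j$* closes the vertices at some list positions. It replaces each remaining box by a box containing it, so that the result is $j$-admissible. The list is then stably sorted by the lexicographic order of the enclosing boxes of side $2^{j-a}$.

After each union and link, a non-zero charge is rounded up to a power of $1+\delta$, where $\delta:=\varepsilon/((h+1)(2^dr+1))$.

All pieces below arise from edgeless pieces of charge zero. A charge is therefore an upper bound on the length of the multigraph, and a non-zero charge is at least one.

The *signature* of a piece comprises its list of boxes, its charge, a bit indicating whether it is empty and, for matchings and cycles, the degrees of its open vertices. The identities of the vertices are not included. The operations refer only to list positions and boxes, so the signatures of the arguments determine the signature of the result.

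A piece is *viable* if it meets the applicable conditions among the following two:

- For matchings and cycles, no vertex exceeds the required degree, and every closed vertex attains it.
- For cycles and trees, either every component has an open vertex, or the piece is connected and has no open vertex.

The empty piece is viable.

### B. Reduction

The following result is used in its published form.

**Proposition 1** ([15, Theorem 3.7]). Let $\mathcal A$ be a set of partitions of a non-empty $s$-element set, with non-negative integer weights. A subset of at most $2^{s-1}$ members with the following property can be computed deterministically, in time $2^{O(s)}|\mathcal A|$ after sorting by weight. For every partition $\pi$, the least weight of a member whose join with $\pi$ is a single block is the same in the subset as in $\mathcal A$.

To *reduce* a set of pieces, discard those that are not viable and group the others by signature. For matchings, and for groups without open vertices, keep one piece with the most vertices. In every other group, apply Proposition 1 to the partitions of the list positions into components. The weight of a piece is $n$ minus its number of vertices.

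A *context* for a piece is a multigraph whose vertices are the list positions of the piece together with some new vertices. It is *attached* by identifying each position with the corresponding open vertex.

**Lemma 6.** Suppose that attaching a context $Y$ to a piece $H\in\mathcal H$ gives a good multigraph. Then the reduction of $\mathcal H$ contains a piece $H'$ with the same signature and at least as many vertices, such that attaching $Y$ to $H'$ also gives a good multigraph.

*Proof.* The context adds no edges at closed vertices, so $H$ is viable. Every viable piece with the signature of $H$ yields the required degrees when $Y$ is attached. This settles the case of matchings.

For cycles and trees, first suppose that there is no open vertex. If $H$ is empty, so is $H'$. Otherwise $Y$ is empty, and $H'$ is connected because it is viable.

If there is an open vertex, every component of $Y$ contains a list position. Let $\pi$ be the partition of the positions induced by $Y$. Attaching $Y$ to a viable piece of the group gives a connected multigraph exactly when the join of its partition with $\pi$ is a single block. Proposition 1 now provides $H'$. ∎

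### C. The Scanning Algorithm

**Definition 7.** The *scan* computes one table of pieces for each run of the levels $0,\dots,h+1$.

A run of level $0$ has content $\{p\}$. Its table holds the empty piece and, for $v=0,\dots,R$, the piece whose only vertex $p$ is open with a box of side $2^{-a-v}$. All these charges are zero.

On level $j\ge1$, each rule is processed as follows.

1. Form all unions of one piece from the table of each argument, and reduce.
2. Repeat $2^dr$ times: enlarge the current set by all results of one link, and reduce.
3. Apply all possible poolings to level $j$.

The table of a run is the reduction of the combined outputs of all rules with that head.

Throughout, pieces of charge greater than $c'n2^h$ are discarded, where $c'=c'(d)$ is a sufficiently large constant. Among the pieces in the tables of level $h+1$ with at least $k$ vertices and no open vertex, the scan returns one of least charge.

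By induction, every piece in the table of a run has its vertices in the content of that run. All unions are therefore vertex-disjoint. This invariant takes the place of the exchange property of [11]: a piece computed for one window is valid for every window of the same run, whichever phases it was assembled from.

**Theorem 3.** The scan returns a good multigraph on at least $k$ points whose length is at most $(1+O(\varepsilon))\,\mathrm{OPT}$.

*Proof.* A non-empty viable piece without open vertices is good, and its length is at most its charge. It remains to show that an eligible piece of small charge is found.

Take $t$, $G$ and the boxes from Theorem 2. For a cell $C$ of level $j$ in phase $t$ that meets $P$, let $H_C$ be the subgraph of $G$ induced by $C$. Its open vertices are those exposed on level $j$, with boxes $B_j(p)$.

For $j=0$, this piece is in the initial table. For $j\ge1$, it arises from the pieces of the children that meet $P$ by one union, one link for each edge of $G$ between different children, and one pooling. The linked edges have their ends among at most $2^dr$ open vertices. A subgraph of a solution has no more edges than vertices, so $2^dr$ links suffice. The pooling is permitted by Theorem 2(a) and (b).

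Thus $G$ is the result of a tree of operations. Each operation for a cell $C$ corresponds to a stage in the processing of the rule at the corner of $C$, where unused link rounds leave the piece unchanged. A contribution to the charge is rounded at most $(h+1)(2^dr+1)$ times, which costs a factor of at most $e^\varepsilon$. By Theorem 2(c), the final charge is at most $(1+O(\varepsilon))\,\mathrm{OPT}=O(n2^h)$. Charges never decrease, so none of them exceeds the cap.

Now traverse this tree from the leaves upward, replacing each intermediate result by a piece that the scan keeps at the corresponding stage. The following is maintained: all signatures in the tree are unchanged, and the final result is good and has at least $k$ vertices.

Consider an operation for a cell $C$ whose arguments have already been replaced. Its result $H$ belongs to the set that the scan reduces at this stage. The rest of the tree attaches a context $Y$ to $H$, and the new vertices of $Y$ lie outside $C$. Lemma 6 gives a retained piece $H'$ with the same signature and at least as many vertices. The vertices of $H'$ lie in the content $P\cap C$ of the run, so they are distinct from the new vertices of $Y$. Substituting $H'$ for $H$ therefore amounts to attaching $Y$ to $H'$, and the result is good.

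At the root, this gives an eligible piece in a table of level $h+1$ with the same charge as before. ∎

## VI. Computational Complexity Analysis

The running time is the number of rules times the work per rule. The first factor is bounded by Theorem 1, and this section bounds the second.

### A. Size of the Tables

**Lemma 7.** Every reduced set in the scan has at most $2^{O(r)}h^{O(1)}$ pieces.

*Proof.* Consider the lists in the table of a run of level $j$. Each entry contains a point of the content, and the content meets at most $2^d$ boxes of side $2^j$. The boxes in Definition 5(iii) form a forest of at most $r$ nodes below these roots. A node's set of children is described by $2^d$ bits, so there are $2^{O(r)}$ forests.

The list is sorted, so its enclosing boxes of side $2^{j-a}$ are determined by the number of entries at each leaf. This gives at most $4^r$ choices. There are at most $2^{R+r}$ choices for the exponents $v_\mu$, and then at most $2^{dR}$ choices for the boxes themselves. The number of lists is hence $2^{O(R)}=2^{O(r)}h^{O(1)}$. A bound of the same form holds for the concatenations of at most $2^d$ lists in steps 1 and 2.

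There are $2^{O(r)}$ degree patterns. Since $n\le2^{dh}$, there are $O(h/\delta)=O(h^2r/\varepsilon)$ charges, and $1/\varepsilon\le r$. Finally, reduction keeps $2^{O(r)}$ pieces per signature. ∎

### B. Total Running Time

**Theorem 4.** Let $d\ge2$ be fixed. Given $n$ points in $\mathbb R^d$, an integer $k$ and $\varepsilon\in(0,1]$, a $(1+\varepsilon)$-approximation to the shortest matching, cycle or tree on $k$ of the points can be computed deterministically in time
$$2^{O(1/\varepsilon^{d-1})}\;n\,(\log n)^{O(1)},$$
where the constants depend only on $d$. In particular, this holds for minimum-weight perfect matching.

*Proof.* Apply Lemma 1, list the rules by Theorem 1, and run the scan. The ratio follows from Theorem 3 after dividing $\varepsilon$ by a constant.

A piece is stored as its signature, its partition, its number of vertices, and the operation and arguments that produced it. These data suffice to perform the operations and to test viability.

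For one rule, the number of unions is a product of at most $2^d$ table sizes. A piece admits $O(r^2)$ links. A pooling is determined by the positions that stay open and their new exponents $v_\mu$, so a piece admits $2^{O(R)}$ poolings. By Lemma 7 and Proposition 1, a rule therefore takes $2^{O(r)}h^{O(1)}$ time, including its share of the reduction at its head.

There are $O(nh)$ rules. The derivation of the returned piece uses at most $n$ rules per level, because their contents are disjoint and non-empty. The multigraph is thus recovered in time $O(nhr)$, and a solution on exactly $k$ points is extracted from it as in Sect. II-A. Substituting $r=O(1/\varepsilon^{d-1})$ and $h=O(\log(n/\varepsilon))$ gives the bound. ∎

### C. Discussion

A single dissection with $h+2$ levels has up to $(h+2)n$ non-empty cells. The scan exceeds this count only by a constant factor, yet it covers all $2^h$ phases. Unlike the scan of [11], it does not report a separate result for every phase. It merges the tables of the windows in a run, which suffices for minimization.

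For $k$-TSP, Theorem 4 attains the randomized bound of [10] up to the exponent of the logarithm, and removes the factor $n^d$ from the deterministic bound. For $k$-MST, it also improves on the randomized bound of [1], since the factor $k$ disappears and the exponent of the logarithm no longer depends on $\varepsilon$. For perfect matching and fixed $\varepsilon$, it lowers the deterministic exponent of $n$ from $3/2$ to $1$. It does not attain the polynomial dependence on $1/\varepsilon$ of [3] or [5]. The constants are large, and no practical speedup is claimed.

## VII. Conclusions

The diagonally shifted quadtrees of a point set share so many cells that a dynamic program can process all of them in near-linear time. Together with a structure theorem whose interfaces are independent of the shift, this shows that near-linear approximation schemes for Euclidean matching, $k$-TSP and $k$-MST need no randomness. Theorem 1 does not refer to any optimization problem, so it is available for other schemes whose tables can be made to depend on cell contents alone. Whether perfect matching has a deterministic near-linear scheme with polynomial dependence on $1/\varepsilon$ is not answered here.
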